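# When Is the Tikhonov Term Needed? Strong Convergence of Unregularized Methods for Common Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tikhonov term makes the normal S-iteration converge strongly to a common fixed point of two nonexpansive operators. We ask whether the need for this term depends only on the problem, or also on the parameters of the method. For one monotone inclusion, strong convergence of the unregularized forward-backward algorithm from every starting point is independent of the step sizes and relaxation parameters. For finitely many convex functions with a common minimizer, it is also independent of the weights and of the order of the steps, and it survives replacing the functions by comparable ones. In particular, cyclic, simultaneous, remotest and random projections converge in norm for exactly the same finite families of intersecting closed convex sets. For two monotone inclusions this independence fails completely: the relaxation parameters for which the Tikhonov term is needed can form any $F_\sigma$ subset of $(0,1)$, and in separable spaces no other set occurs.

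## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $\mathcal T:\mathcal H\to\mathcal H$ be a nonexpansive operator with a fixed point. Two standard ways of approximating such a point are the following, where $\theta_n\in(0,1)$:

- Mann iteration [16]: $\quad x_{n+1}=(1-\theta_n)x_n+\theta_n\mathcal Tx_n$;
- normal S-iteration [21]: $\quad x_{n+1}=\mathcal T[(1-\theta_n)x_n+\theta_n\mathcal Tx_n]$.

These methods, and the splitting algorithms built on them, converge in general only weakly. Norm convergence has been shown to fail for the Mann iteration by Genel and Lindenstrauss [11], for gradient flows by Baillon [2], for the proximal point algorithm by Güler [12] and for alternating projections by Hundal [14]. Hundal's example was later adapted to averaged projections [4], to the Douglas-Rachford algorithm [8] and to Cesàro means [5].

Boţ, Csetnek and Meier [7] restored strong convergence of the Mann iteration by a Tikhonov term. Dixit, Sahu, Gautam and Som [10] did the same for a normal S-iteration with two nonexpansive operators:

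$$y_{n+1}=\mathcal S\big[(1-\theta_n)e_ny_n+\theta_n\mathcal T(e_ny_n)\big].\tag{1.1}$$

Suppose that $\{e_n\}$ and $\{\theta_n\}$ are sequences of bounded variation in $(0,1)$, that $e_n\to1$ with $\sum(1-e_n)=\infty$, and that $\theta_n$ stays away from $0$ and $1$. If a common fixed point exists, then $\{y_n\}$ converges strongly to the one of least norm. With forward-backward operators as $\mathcal S$ and $\mathcal T$, the algorithm solves the problems

$$\text{find } x\in\operatorname{Zer}(A_1+B_1)\cap\operatorname{Zer}(A_2+B_2),\tag{1.2}$$

$$\text{find } x\in\operatorname{argmin}(f_1+g_1)\cap\operatorname{argmin}(f_2+g_2).\tag{1.3}$$

We call an algorithm *strongly convergent* on a given problem if it converges in norm to a solution from every starting point. On many problems, (1.1) is already strongly convergent with $e_n\equiv1$. This suggests the following question.

**Problem 1.1.** Suppose that (1.1) with $e_n\equiv1$ is not strongly convergent on a given problem. Can other relaxation parameters, other step sizes or another order of the operators make it so?

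The closest earlier work is the theory of asymptotic equivalence. Passty [19] compared the proximal point algorithm with the associated semigroup for steps in $\ell^2\setminus\ell^1$. Güler [12] made the comparison for one convex function without square summability. Alvarez and Peypouquet [1] gave an abstract framework, and Contreras and Peypouquet [9] treated the forward-backward algorithm with steps in $\ell^2\setminus\ell^1$. From this theory we take the device of starting one method at a late iterate of another.

**Remark 1.1.** These results apply to discretizations of a single evolution equation. In (1.1) the steps do not vanish, and changing $\theta_n$ changes the relative weight of the two operators. So the methods to be compared need not share an evolution equation.

In this paper we answer Problem 1.1 in three settings.

1. For one inclusion the answer is no (Theorem 3.1). In particular, the Mann and normal S-iterations are strongly convergent for the same operators.
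2. For (1.3), with any finite number of functions, the answer is again no. Strong convergence is equivalent to a property of the sublevel sets of one convex function (Theorem 4.1).
3. For (1.2) the answer can be yes, and we determine all possible sets of bad constant relaxation parameters (Theorem 5.1). For example, there is a problem on which the unregularized method is strongly convergent exactly when $\theta$ is irrational.

To our knowledge, the second result is new even for two projections. There it shows that the passage from alternating to averaged projections, made in [4] for Hundal's sets, is valid for every pair of intersecting closed convex sets and in both directions.

The rest of the paper is arranged as follows. Section 2 collects the tools, and Sections 3, 4 and 5 prove the three results in turn. Since the phenomenon does not occur in finite dimensions, the construction in Section 5 takes the place of a numerical experiment.

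## 2. Preliminaries

We use the terminology of [3]. We write $J_A=(Id+A)^{-1}$ for the resolvent, $d_\Omega$ for the distance to a set $\Omega$, and $\Gamma(\mathcal H)$ for the proper convex lower semicontinuous functions. An operator $B$ is $\beta$-cocoercive if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. The letter $C$ denotes a constant which may change from line to line.

**Definition 2.1.** Let $\Omega\subset\mathcal H$ be nonempty and closed. A sequence $\mathbf x=\{x_n\}_{n\ge0}$ is *Fejér monotone* with respect to $\Omega$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in\Omega$. Then $d_\Omega(x_n)$ is nonincreasing, and we call $\rho(\mathbf x)=\lim_n d_\Omega(x_n)$ the *defect* of $\mathbf x$.

**Lemma 2.1.** *A Fejér monotone sequence converges strongly to a point of $\Omega$ if and only if its defect is zero.*

*Proof.* Necessity is clear. Sufficiency follows from $\|x_l-x_n\|\le2d_\Omega(x_n)$ for $l\ge n$. ∎

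**Lemma 2.2.** *Let $A$ be maximally monotone, let $B:\mathcal H\to\mathcal H$ be $\beta$-cocoercive, and put $T_\gamma=J_{\gamma A}(Id-\gamma B)$ for $\gamma>0$. If $p=T_\gamma x=x-\gamma a$ and $q=T_{\gamma'}y=y-\gamma'b$, then*

$$\langle a-b,p-q\rangle\ge-\frac1{4\beta}\|\gamma a-\gamma'b\|^2 .$$

*Proof.* We have $a-Bx\in Ap$ and $b-By\in Aq$. Hence

$$\langle a-b,p-q\rangle\ge\langle Bx-By,p-q\rangle\ge\beta\|Bx-By\|^2-\langle Bx-By,\gamma a-\gamma'b\rangle,$$

and it remains to complete the square. ∎

**Lemma 2.3** ([3, Theorem 18.15]). *If $g:\mathcal H\to\mathbb R$ is convex with $\frac1\beta$-Lipschitz gradient, then for all $x,u$,*

$$\frac\beta2\|\nabla g(u)-\nabla g(x)\|^2\le g(u)-g(x)-\langle\nabla g(x),u-x\rangle\le\frac1{2\beta}\|u-x\|^2 .$$

*In particular, $\frac\beta2\|\nabla g\|^2\le g$ if $\min g=0$.*

## 3. Unregularized Algorithms for One Inclusion

This section treats the case in which both operators in (1.1) come from the same problem. Let $A$, $B$ and $T_\gamma$ be as in Lemma 2.2, with $\Omega=\operatorname{Zer}(A+B)\neq\emptyset$.

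**Algorithm 3.1.** For $x_0\in\mathcal H$, compute

$$x_{n+1}=x_n+\lambda_n(T_{\gamma_n}x_n-x_n).$$

Put $\sigma_n=2-\frac{\gamma_n}{2\beta}-\lambda_n$. The parameters are *admissible* if, for some $\varepsilon>0$:

**(i)** $\varepsilon\le\gamma_n\le2\beta$, $\lambda_n>0$ and $\sigma_n\ge0$ for all $n$, and $\sum\lambda_n=\infty$;

**(ii)** either $\sigma_n\ge\varepsilon$ for all $n$, or $\lambda_{2n}\sigma_{2n}\ge\varepsilon$ for all $n$.

The second alternative allows every other step to be merely nonexpansive, as in the normal S-iteration.

**Theorem 3.1.** *If Algorithm 3.1 is strongly convergent for one admissible choice of parameters, then it is so for every admissible choice.*

*Proof.* Write $p_n=T_{\gamma_n}x_n=x_n-\gamma_na_n$ and $E(\mathbf x)=\sum_n\lambda_n\gamma_n\|a_n\|^2$.

**Step 1.** *The sequence $\mathbf x$ is Fejér monotone, and $E(\mathbf x)\le Cd_\Omega(x_0)^2$ with $C=C(\varepsilon,\beta)$.*

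Lemma 2.2 with $y=q=z\in\Omega$ and $b=0$ gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\lambda_n\sigma_n\gamma_n^2\|a_n\|^2 .$$

This proves the claim under the first alternative in (ii). Under the second it gives $\sum\|a_{2n}\|^2\le\varepsilon^{-3}d_\Omega(x_0)^2$. Lemma 2.2, applied to $x_n$ and $x_{n+1}$, reads

$$\big\langle a_n-a_{n+1},(\lambda_n-1)\gamma_na_n+\gamma_{n+1}a_{n+1}\big\rangle+\tfrac1{4\beta}\|\gamma_na_n-\gamma_{n+1}a_{n+1}\|^2\ge0 .$$

The coefficient of $\|a_{n+1}\|^2$ is at most $-\varepsilon/2$, and the other coefficients are bounded. Hence $\|a_{n+1}\|\le C\|a_n\|$. Since $\lambda_n\gamma_n\le4\beta$, the claim follows.

**Step 2.** *Let $\mathbf x$ and $\mathbf y$ be generated with parameters $(\gamma_n,\lambda_n)$ and $(\gamma_n',\lambda_n')$ satisfying* (i), *and let $E(\mathbf x)$ and $E(\mathbf y)$ be finite. Then*

$$|\rho(\mathbf x)-\rho(\mathbf y)|^2\le\|x_0-y_0\|^2+12\beta\sqrt{E(\mathbf x)E(\mathbf y)} .\tag{3.1}$$

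We interpolate, as in the error analysis of the implicit Euler scheme [18, 20]. Let $t_n=\sum_{k<n}\lambda_k\gamma_k$, so that $t_n\to\infty$. For $t\in[t_n,t_{n+1})$ put $s=t-t_n$, $a=a_n$, $\gamma=\gamma_n$, $p=p_n$ and $x(t)=x_n-sa_n$. The path $x(\cdot)$ is continuous and piecewise affine, and $p-x(t)=(s-\gamma)a$. Define $s',b,\gamma',q,y(t)$ from $\mathbf y$ in the same way, on its own grid. By Lemma 2.2, for almost every $t$,

$$\begin{aligned}\frac12\frac d{dt}\|x(t)-y(t)\|^2&=-\langle a-b,p-q\rangle+\langle a-b,(s-\gamma)a-(s'-\gamma')b\rangle\\&\le\Big(s-\gamma+\frac{\gamma^2}{4\beta}\Big)\|a\|^2+\Big(s'-\gamma'+\frac{\gamma'^2}{4\beta}\Big)\|b\|^2+6\beta\|a\|\|b\| .\end{aligned}$$

Here we used $|s-\gamma|\le\gamma\le2\beta$ and its primed analogue. For $0\le h\le\lambda_n\gamma_n$, the integral of the first term over $[t_n,t_n+h]$ equals

$$h\Big(\frac h2-\gamma_n+\frac{\gamma_n^2}{4\beta}\Big)\|a_n\|^2\le-\frac{h\gamma_n\sigma_n}2\|a_n\|^2\le0 .$$

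The same holds for the second term on its grid. Since $\int_0^\infty\|a\|^2\,dt=E(\mathbf x)$, the Cauchy-Schwarz inequality bounds $\|x(t)-y(t)\|^2$ by the right side of (3.1). Finally, $\|x_{n+1}-x_n\|^2\le4\beta\lambda_n\gamma_n\|a_n\|^2\to0$. Thus $d_\Omega(x(t))\to\rho(\mathbf x)$, and likewise for $\mathbf y$. This proves (3.1).

**Step 3.** *Conclusion.*

Suppose the primed parameters give a strongly convergent algorithm, and let $\mathbf x$ be generated with any admissible parameters. Apply (3.1) to the tail $\{x_n\}_{n\ge N}$ and to the primed sequence starting at $y_0=x_N$. By Step 1,

$$\rho(\mathbf x)^2\le C\,d_\Omega(x_0)\Big(\sum_{n\ge N}\lambda_n\gamma_n\|a_n\|^2\Big)^{1/2},$$

with $C$ independent of $N$. Letting $N\to\infty$ gives $\rho(\mathbf x)=0$, and Lemma 2.1 applies. ∎

**Corollary 3.1.** *Let $\mathcal T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point. Consider all Mann iterations with $\sup\theta_n<1$ and $\sum\theta_n=\infty$, and all normal S-iterations with $0<\inf\theta_n\le\sup\theta_n<1$. Either all of them are strongly convergent, or none is.*

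*Proof.* Take $A=0$, $B=Id-\mathcal T$, $\beta=\frac12$ and $\gamma_n=1$, so that $\sigma_n=1-\lambda_n$. The Mann iteration has $\lambda_n=\theta_n$. The normal S-iterates are the even iterates for $\lambda_{2n}=\theta_n$, $\lambda_{2n+1}=1$. ∎

When $\mathcal T$ is a product of two reflected resolvents, this shows that the Douglas-Rachford-type algorithm of [10], without its Tikhonov term, is strongly convergent exactly when the classical one with the same resolvents is.

**Remark 3.1.** The lower bound on $\gamma_n$ cannot be dropped. If $A$ is the rotation of $\mathbb R^2$ by $\pi/2$, $B=0$ and $\lambda_n=1$, then $\|x_{n+1}\|=(1+\gamma_n^2)^{-1/2}\|x_n\|$. So the algorithm is strongly convergent for constant steps, but not for $\gamma_n=1/(n+1)$.

## 4. Unregularized Forward-Backward-type Algorithms for Common Minimizers

With several functions there is no common time scale. We therefore compare two sequences at the moments when they reach the same level of a merit function.

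### 4.1. Comparison of Descent Sequences

Let $\varphi:\mathcal H\to[0,\infty)$ be continuous, with $\Omega=\{\varphi=0\}\neq\emptyset$.

**Definition 4.1.** Let $K>1$. A sequence $\mathbf x$ is a *$(\varphi,K)$-sequence* if $\liminf\varphi(x_n)=0$ and there are weights $w_n\ge0$ such that

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-w_n\big(\varphi(x_n)-K\varphi(z)\big)\qquad\forall z\in\mathcal H,\ n\ge0 .\tag{4.1}$$

In this section we put $E(\mathbf x)=\sum_nw_n\varphi(x_n)$.

Taking $z\in\Omega$ shows that $\mathbf x$ is Fejér monotone and that $E(\mathbf x)\le d_\Omega(x_0)^2$. The defining property is preserved by increasing $K$ and by passing to a tail.

**Lemma 4.1.** *Any two $(\varphi,K)$-sequences satisfy*

$$|\rho(\mathbf x)-\rho(\mathbf y)|^2\le\|x_0-y_0\|^2+6K^2\sqrt{E(\mathbf x)E(\mathbf y)} .\tag{4.2}$$

*Proof.* For $j\in\mathbb Z$, let $n_j$ be the first index with $\varphi(x_n)\le K^{-j}$. Put $X_j=x_{n_j}$ and $\xi_j=X_{j+1}-X_j$. Then $X_j=x_0$ for all sufficiently negative $j$. Moreover $d_\Omega(X_j)\to\rho(\mathbf x)$ as $j\to\infty$, because either $n_j\to\infty$ or $X_j\in\Omega$ eventually. Define $Y_j$ and $\eta_j$ from $\mathbf y$ in the same way.

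For $n_j\le n<n_{j+1}$ we have $\varphi(x_n)>K^{-j-1}$. We sum (4.1) over this block for two choices of $z$.

For $z=X_j$ we have $K\varphi(z)\le K^2\varphi(x_n)$, so $\|\xi_j\|^2\le K^2\sum_{n_j\le n<n_{j+1}}w_n\varphi(x_n)$. Therefore

$$\sum_j\|\xi_j\|^2\le K^2E(\mathbf x),\qquad\text{and likewise}\qquad\sum_j\|\eta_j\|^2\le K^2E(\mathbf y).\tag{4.3}$$

For $z=Y_{j+2}$ we have $K\varphi(z)\le\varphi(x_n)$, so $\|X_{j+1}-Y_{j+2}\|\le\|X_j-Y_{j+2}\|$. Together with the symmetric statement, this says

$$\langle\xi_j,X_j+X_{j+1}-2Y_{j+2}\rangle\le0,\qquad\langle\eta_j,Y_j+Y_{j+1}-2X_{j+2}\rangle\le0 .$$

Consequently

$$\begin{aligned}\|X_{j+1}-Y_{j+1}\|^2-\|X_j-Y_j\|^2&=\langle\xi_j-\eta_j,\;X_j+X_{j+1}-Y_j-Y_{j+1}\rangle\\&\le\langle\xi_j,\eta_j+2\eta_{j+1}\rangle+\langle\eta_j,\xi_j+2\xi_{j+1}\rangle .\end{aligned}$$

Summing and using (4.3), we see that every $\|X_j-Y_j\|^2$ is at most the right side of (4.2). Now let $j\to\infty$. ∎

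**Proposition 4.1.** *Suppose that some $(\varphi,K_0)$-sequence has positive defect. Then for every $K>1$ there is an open ball such that every $(\varphi,K)$-sequence starting in it has positive defect.*

*Proof.* We may assume $K\ge K_0$. Let $\mathbf x$ have defect $r>0$, and let $\mathbf y$ be a $(\varphi,K)$-sequence with $\|y_0-x_N\|<r/2$. Then $E(\mathbf y)\le d_\Omega(y_0)^2\le4d_\Omega(x_0)^2$. Lemma 4.1, applied to $\{x_n\}_{n\ge N}$ and $\mathbf y$, gives

$$|r-\rho(\mathbf y)|^2\le\frac{r^2}4+12K^2d_\Omega(x_0)\Big(\sum_{n\ge N}w_n\varphi(x_n)\Big)^{1/2}.$$

The right side does not depend on $\mathbf y$, and it is less than $r^2$ for large $N$. ∎

### 4.2. Unregularized Forward-Backward Algorithm

**Problem 4.1.** For $i=1,\dots,m$ let $F_i=f_i+g_i$, where $f_i\in\Gamma(\mathcal H)$ and $g_i:\mathcal H\to\mathbb R$ is convex with $\frac1{\beta_i}$-Lipschitz gradient. Find a point of $\Omega=\bigcap_i\operatorname{argmin}F_i$, which is assumed to be nonempty.

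We normalize $\min F_i=0$ and define

$$\varphi_i(x)=\min_{u\in\mathcal H}\big\{F_i(u)+\|u-x\|^2\big\},\qquad\varphi=\max_i\varphi_i .$$

The function $\varphi$ is convex and continuous, and its zero set is $\Omega$. The definition also gives

$$\varphi_i(x)\le2\varphi_i(y)+2\|x-y\|^2 .\tag{4.4}$$

For $\varepsilon\in(0,1]$, an *$\varepsilon$-step for $F_i$* is an operator

$$U=Id+\lambda\big(\operatorname{prox}_{\gamma f_i}(Id-\gamma\nabla g_i)-Id\big),\qquad\varepsilon\le\gamma\le2\beta_i,\quad\varepsilon\le\lambda\le2-\frac\gamma{2\beta_i}-\varepsilon .$$

**Algorithm 4.1.** Fix $\varepsilon\in(0,1]$ and an integer $\ell\ge1$. For $x_0\in\mathcal H$, compute

$$x_{n+1}=\sum_{i=1}^m\mu_{n,i}\,U_{n,i}\,x_n ,$$

where $U_{n,i}$ is an $\varepsilon$-step for $F_i$, $\mu_{n,i}\ge0$, $\sum_i\mu_{n,i}=1$, and one of the following holds:

**(i)** for all $n$ and $i$ there is $k\in[n,n+\ell)$ with $\mu_{k,i}\ge\varepsilon$;

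**(ii)** for all $n$ there is $i$ with $\varphi_i(x_n)=\varphi(x_n)$ and $\mu_{n,i}\ge\varepsilon$.

A *version* of the algorithm is any rule for making these choices. The rule may depend on the iterates, but $\varepsilon$ and $\ell$ may not. The algorithm of [10] for (1.3), with $e_n\equiv1$ and $\gamma_2<2\beta_2$, consists of every second iterate of a version with $m=\ell=2$.

To state a criterion that involves no parameters, call $\mathbf x$ a *halving sequence* of $\varphi$ if $x_{n+1}$ is the projection of $x_n$ onto $\{\varphi\le\varphi(x_n)/2\}$ for every $n$. This is an instance of Moreau's catching-up scheme [17].

**Theorem 4.1.** *Fix $\varepsilon$-steps $U_1,\dots,U_m$ for $F_1,\dots,F_m$, and i.i.d. indices $i_0,i_1,\dots$ taking each value in $\{1,\dots,m\}$ with positive probability. The following statements are equivalent.*

- *(a) Some version of Algorithm 4.1 is strongly convergent.*
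- *(b) Every version of Algorithm 4.1 is strongly convergent.*
- *(c) Every halving sequence of $\varphi$ converges strongly.*
- *(d) For every $x_0$, the random iteration $x_{n+1}=U_{i_n}x_n$ almost surely converges strongly to a point of $\Omega$.*

*If they fail, then for all $\varepsilon$ and $\ell$ there is an open ball of starting points from which no version with these constants converges strongly.*

*Moreover, if two instances of Problem 4.1 have merit functions with $c^{-1}\varphi\le\tilde\varphi\le c\varphi$ for some $c\ge1$, then the statements hold for both or for neither. This is the case, in particular, if $c^{-1}F_i\le\tilde F_i\le cF_i$ for all $i$.*

*Proof.* **Step 1.** *There are $c_1,c_2>0$, depending only on $\varepsilon$ and $\beta_1,\dots,\beta_m$, such that every $\varepsilon$-step $U$ for $F_i$ satisfies*

$$\|Ux-z\|^2\le\|x-z\|^2-c_1\varphi_i(x)+c_2\varphi_i(z)\qquad\forall x,z\in\mathcal H .\tag{4.5}$$

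We drop the index from $F_i,f_i,g_i,\beta_i$. Take $x^*\in\Omega$, subtract from $g$ its tangent affine function at $x^*$, and add this function to $f$. This changes neither $U$ nor $F$. Since $-\nabla g(x^*)\in\partial f(x^*)$, we now have $\min f=\min g=0$.

Put $s=\varepsilon/4$. We use Lemma 2.3, including $\frac\beta2\|\nabla g\|^2\le g$, and the inequality $\|v-v'\|^2\ge(1-s)\|v\|^2-(s^{-1}-1)\|v'\|^2$. For every $u$ they give

$$\begin{aligned}\langle\nabla g(x),x-u\rangle&\ge g(x)-g(u)+\tfrac\beta2\|\nabla g(x)-\nabla g(u)\|^2\\&\ge sg(x)+(1-s)\beta\|\nabla g(x)\|^2-s^{-1}g(u).\end{aligned}$$

Let $p=\operatorname{prox}_{\gamma f}(x-\gamma\nabla g(x))$ and $d=x-p$. Since $d/\gamma-\nabla g(x)\in\partial f(p)$, for $u\in\operatorname{dom}f$ we obtain

$$\begin{aligned}\frac1\gamma\langle d,p-u\rangle&\ge f(p)-f(u)+\langle\nabla g(x),x-u\rangle-\langle\nabla g(x),d\rangle\\&\ge s\big(f(p)+g(x)\big)-\frac{F(u)}s-\frac{\|d\|^2}{4\beta(1-s)} .\end{aligned}$$

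As $Ux=x-\lambda d$, it follows that

$$\begin{aligned}\frac{\|Ux-z\|^2-\|x-z\|^2}\lambda&=-2\langle d,p-u\rangle-2\langle d,u-z\rangle-(2-\lambda)\|d\|^2\\&\le-2\gamma s\big(f(p)+g(x)\big)-s\|d\|^2+\frac{2\gamma F(u)+\|u-z\|^2}s .\end{aligned}$$

In the last line we used $2-\lambda-\frac\gamma{2\beta(1-s)}-s\ge\varepsilon-3s=s$. The infimum over $u$ of the last fraction is at most $s^{-1}\max\{4\beta,1\}\varphi_i(z)$. By Lemma 2.3, $g(p)\le2g(x)+\|d\|^2/\beta$, so

$$\varphi_i(x)\le F(p)+\|d\|^2\le f(p)+2g(x)+(1+\beta^{-1})\|d\|^2 .$$

Since $\gamma\ge\varepsilon$ and $\varepsilon\le\lambda\le2$, this proves (4.5).

**Step 2.** *For every version, $\{x_{n\ell}\}$ is a $(\varphi,K)$-sequence, with $K$ depending only on $\varepsilon,\ell,\beta_1,\dots,\beta_m$.*

Put $\pi_k=\sum_i\mu_{k,i}\varphi_i(x_k)$. By (4.5) and convexity of the squared norm,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-c_1\pi_k+c_2\sum_i\mu_{k,i}\varphi_i(z).\tag{4.6}$$

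So $\mathbf x$ is Fejér monotone, and it has the same defect as $\{x_{n\ell}\}$. The choice $z=x_k$ gives $\|x_{k+1}-x_k\|^2\le c_2\pi_k$.

Fix $n$. Under either (i) or (ii) there are $i$ and $k\in[n,n+\ell)$ with $\varphi_i(x_n)=\varphi(x_n)$ and $\mu_{k,i}\ge\varepsilon$. By (4.4),

$$\varphi(x_n)\le2\varphi_i(x_k)+2\|x_k-x_n\|^2\le\Big(\frac2\varepsilon+2\ell c_2\Big)(\pi_n+\dots+\pi_{n+\ell-1}).$$

Let $w=c_1/(2/\varepsilon+2\ell c_2)$. Summing (4.6) gives

$$\|x_{n+\ell}-z\|^2\le\|x_n-z\|^2-w\varphi(x_n)+\ell c_2\varphi(z).$$

Taking $z\in\Omega$ shows that $\varphi(x_{n\ell})\to0$. The claim follows with $K=\max\{2,\ell c_2/w\}$.

**Step 3.** *Halving sequences are $(\varphi,2)$-sequences.*

If $\varphi(x_n)=0$, take $w_n=0$. Otherwise $\varphi(x_{n+1})=\varphi(x_n)/2>\min\varphi$. Slater's condition then holds, so $x_n-x_{n+1}\in w_n\partial\varphi(x_{n+1})$ for some $w_n\ge0$. Thus

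$$\|x_{n+1}-z\|^2-\|x_n-z\|^2\le-2\langle x_n-x_{n+1},x_{n+1}-z\rangle\le-w_n\big(\varphi(x_n)-2\varphi(z)\big).$$

**Step 4.** *The deterministic assertions.*

By Steps 2 and 3, each version, and also the halving iteration, produces from every point a $(\varphi,K)$-sequence with $K$ independent of that point. If one such sequence has positive defect, Proposition 4.1 gives for every $K$ a ball of starting points that is bad for all $(\varphi,K)$-sequences. This proves the equivalence of (a), (b) and (c), and the assertion about balls.

If $c^{-1}\varphi\le\tilde\varphi\le c\varphi$, then a $(\varphi,K)$-sequence is a $(\tilde\varphi,c^2K)$-sequence with weights $w_n/c$, and vice versa. So the same argument applies to the two instances together.

**Step 5.** *The random iteration.*

Let $\mu_i=\mathbb P(i_0=i)$ and $W=\sum_i\mu_iU_i$. Iterating $W$ is a version of Algorithm 4.1, after decreasing $\varepsilon$ if necessary. We work in the Hilbert space $L^2(\mathbb P;\mathcal H)$ with the function $\hat\varphi(z)=\mathbb E\varphi(z)$. The distance from $z$ to the zero set of $\hat\varphi$ is $(\mathbb E\,d_\Omega(z)^2)^{1/2}$.

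Let $x_0$ be a finitely valued random point independent of the indices. Let $\mathbf x$ be the random iteration and let $y_n=W^nx_0$. Both are Fejér monotone along every sample path. Put $w_n=w=c_1\min_i\mu_i$ and $K=\max\{2,c_2/w\}$. By (4.5), $\mathbf y$ satisfies (4.1) for $\hat\varphi$ and all $z$, while $\mathbf x$ satisfies it at step $n$ whenever $(x_n,z)$ is independent of $i_n$.

This covers the three test points that were used above: $\operatorname{proj}_\Omega(x_0)$ in the bound on $E$, and $X_j$ and $Y_{j+2}$ in Lemma 4.1. Indeed, the indices $n_j$ are deterministic, $X_j=x_{n_j}$ with $n_j\le n$, and $Y_{j+2}$ is a function of $x_0$. The bound on $E$ also gives $\hat\varphi(x_n)\to0$ and $\hat\varphi(y_n)\to0$. Hence, with $E$ computed for $\hat\varphi$,

$$\Big|\sqrt{\mathbb E\rho(\mathbf x)^2}-\sqrt{\mathbb E\rho(\mathbf y)^2}\Big|^2\le6K^2\sqrt{E(\mathbf x)E(\mathbf y)},\qquad E(\mathbf x),E(\mathbf y)\le\mathbb E\,d_\Omega(x_0)^2 .\tag{4.7}$$

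Assume (b), and run the random iteration from a deterministic point. Apply (4.7) with starting point $x_N$ and indices $i_N,i_{N+1},\dots$. Then $\rho(\mathbf y)=0$, $E(\mathbf y)$ is bounded uniformly in $N$, and the other factor is the tail of a convergent series. Letting $N\to\infty$ gives (d).

Conversely, assume (d), take any orbit of $W$, and apply (4.7) with its $N$-th term as starting point. The same reasoning shows that the orbit has defect zero, so (a) holds. ∎

**Corollary 4.1.** *Let $C_1,\dots,C_m$ be closed convex sets with a common point. Consider*

- *cyclic projections, in any order;*
- *simultaneous projections, with any positive weights;*
- *projections onto a remotest set;*
- *i.i.d. random projections with positive probabilities, convergence being almost sure.*

*Either all of these methods converge in norm from every starting point, or none does. The first three may also be relaxed, with parameters varying in a compact subset of $(0,2)$.*

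*Proof.* Let $f_i$ be the indicator function of $C_i$ and let $g_i=0$, so that $\varphi_i=d_{C_i}^2$. Apply Theorem 4.1 with $\gamma=1$ and $\beta_i$ sufficiently large. ∎

**Remark 4.1.** For subspaces, simultaneous projections converge in norm by the spectral theorem. Theorem 4.1 then recovers the known norm convergence of cyclic [13], quasi-periodic [22] and remotest [6] products. Condition (i) cannot be weakened to "every index is used infinitely often", because such a product of projections onto three subspaces can diverge in norm [15].

## 5. Unregularized Forward-Backward-type Algorithm for Two Inclusions

We now show that Theorems 3.1 and 4.1 have no common generalization to (1.2). Consider (1.1) with $e_n\equiv1$ and a constant $\theta\in(0,1)$:

$$y_{n+1}=W_\theta y_n,\qquad W_\theta=\mathcal S\circ\big((1-\theta)Id+\theta\mathcal T\big).\tag{5.1}$$

**Theorem 5.1.** *For a set $\Lambda\subset(0,1)$ the following statements are equivalent.*

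- *(a) $\Lambda$ is an $F_\sigma$ set.*
- *(b) There are nonexpansive operators $\mathcal S,\mathcal T$ on a separable Hilbert space, with a common fixed point, such that (5.1) is strongly convergent exactly when $\theta\notin\Lambda$.*

*In (b) one can take $\mathcal T=J_{A_1}$ and $\mathcal S=J_{A_2}(Id-\nabla\Phi)$, where $A_1,A_2$ are bounded skew-adjoint linear operators and $\Phi$ is convex with $1$-Lipschitz gradient. One can also arrange that $0$ is the only common fixed point and that, for every $\theta$, all orbits converge weakly to $0$.*

The construction uses a path along which an orbit can move weakly to $0$ while keeping its norm bounded below. As in [11, 14], the path runs through infinitely many coordinate planes. Skew terms will then leave this path available exactly when $\theta\in\Lambda$.

**Lemma 5.1.** *There are an operator $D=\operatorname{diag}(\omega_k)$ on $\ell^2$ with $0<\omega_k\le1$, a sublinear function $h:\ell^2\to[0,\infty)$, numbers $\kappa_n\ge0$, and vectors $s^n\in\ell^2$ with nonnegative coordinates, such that:*

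- *(i) $\frac12h^2$ is convex with $2$-Lipschitz gradient, and $h(s)\le2\|D^{1/2}s\|$ for all $s$;*
- *(ii) $\langle s^n-s^{n+1},s\rangle\le\kappa_nh(s)$ for all $s$ and $n$;*
- *(iii) $\sum_n\big(\kappa_n^2+h(s^n)^2+\|Ds^n\|^2\big)<\infty$;*
- *(iv) $\|s^n\|\le1$, with equality for infinitely many $n$.*

*Proof.* Let $\{\mathbf b_k\}_{k\ge1}$ be the standard basis. Put $N_0=0$, $N_{k+1}=N_k+k^2$ and $\omega_k=2^{-N_{k-1}}$. For $k\ge1$ and $N_k\le j\le N_{k+1}$ define

$$u_j=\cos\frac{\pi(j-N_k)}{2k^2}\,\mathbf b_k+\sin\frac{\pi(j-N_k)}{2k^2}\,\mathbf b_{k+1}.$$

Let $\delta_j=\|u_j-u_{j+1}\|$ and $\nu_j=(u_j-u_{j+1})/\delta_j$. For $N_k\le j<N_{k+1}$ we have $\delta_j=2\sin\frac\pi{4k^2}$. Hence $\{\delta_j\}$ is nonincreasing and square summable.

We claim that $\langle\nu_j,u_i\rangle\le0$ for $i>j$. Let $N_k\le j<N_{k+1}$. If $i\le N_{k+1}$, the claim holds because the cosine decreases on $[0,\pi/2]$. If $i>N_{k+1}$, the only coordinate that can contribute is the $(k+1)$-th, where $\nu_j$ is negative and $u_i$ is nonnegative.

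Define

$$h(s)=\Big(\sum_{j\ge0}2^{-j}\max\{\langle\nu_j,s\rangle,0\}^2\Big)^{1/2}.$$

This function is sublinear. Statement (i) follows from $\sum_j2^{-j}=2$ and from $h(s)^2\le\sum_k2\omega_{k+1}(s_k^2+s_{k+1}^2)$. For $j\ge i$, the claim gives $\langle\nu_j,u_i\rangle\le\langle\nu_j,u_i-u_{j+1}\rangle\le(j+1-i)\delta_i$. Therefore

$$h(u_i)^2\le\sum_{j\ge i}2^{-j}(j+1-i)^2\delta_i^2=12\cdot2^{-i}\delta_i^2 .$$

For $2^j\le n<2^{j+1}$ put

$$s^n=u_j+(2^{-j}n-1)(u_{j+1}-u_j),\qquad\kappa_n=2^{-j/2}\delta_j .$$

Then (iv) is clear, and (ii) follows from $s^n-s^{n+1}=2^{-j}\delta_j\nu_j$. We have $\sum\kappa_n^2=\sum\delta_j^2<\infty$, and $h(s^n)^2\le12\kappa_n^2$ by convexity. Finally,

$$\sum_n\|Ds^n\|^2\le\sum_k2^{N_{k+1}-2N_{k-1}}<\infty,$$

because $N_k\sim k^3/3$. This proves (iii). ∎

*Proof of Theorem 5.1.* Assume (b), and let $\Omega$ be the set of common fixed points. The defect $\rho_\theta(y)=\inf_nd_\Omega(W_\theta^ny)$ is upper semicontinuous in $\theta$ and $1$-Lipschitz in $y$. If $\{y^i\}$ is a dense sequence, then

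$$\Lambda=\bigcup_{i,k}\{\theta:\rho_\theta(y^i)\ge1/k\},$$

which is an $F_\sigma$ set.

For the converse, we first treat a compact set $\Lambda$ in Steps 1 to 5.

**Step 1.** *Construction of the operators.*

Let $\mathcal H=\ell^2(\mathbb R^3\times\mathbb R^2)$. We write its elements as $x=(p,q)$, with blocks $x_k=(p_k,q_k)$, and denote the three components of $p$ by $p^{(0)},p^{(1)},p^{(2)}\in\ell^2$. The operator $D$ multiplies the $k$-th block by $\omega_k$, so it commutes with every block diagonal operator. Define, block by block,

$$L_\theta p=\big(p^{(1)}-\theta p^{(0)},\;p^{(2)}-\theta p^{(1)}\big),\qquad G_\theta(p,q)=(-L_\theta^*q,\;L_\theta p).$$

The operator $G_\theta$ is skew-adjoint and affine in $\theta$, say $G_\theta=G_0+\theta G'$. On $\mathbb R^3$, the kernel of $L_\theta$ is spanned by $v_\theta=(1,\theta,\theta^2)$.

Let $Q\subset\mathbb R^3$ be the convex cone generated by $\{v_t:t\in\Lambda\}$, with $Q=\{0\}$ if $\Lambda$ is empty. It is closed, because its generators form a compact subset of the plane $p^{(0)}=1$. Put

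$$A_1=DG',\qquad A_2=DG_0,$$

$$\Phi(x)=\frac18\Big[h(p^{(0)})^2+\sum_k\omega_k\big(|q_k|^2+d_Q(p_k)^2\big)+\|Dx\|^2\Big].$$

By Lemma 5.1(i), $\Phi$ is convex with $1$-Lipschitz gradient, and

$$\tfrac18\|Dx\|^2\le\Phi(x)\le\|D^{1/2}x\|^2 .\tag{5.2}$$

It is positively homogeneous of degree two, so $\langle\nabla\Phi(x),x\rangle=2\Phi(x)$. Convexity then gives $t\langle\nabla\Phi(x),z\rangle\le\Phi(x)+t^2\Phi(z)$ for all $t>0$. Optimizing over $t$ and using (5.2), we obtain

$$\langle\nabla\Phi(x),z\rangle\le2\sqrt{\Phi(x)\Phi(z)},\qquad\|D^{-1/2}\nabla\Phi(x)\|\le2\sqrt{\Phi(x)} .\tag{5.3}$$

By Lemma 2.3 we also have

$$\|x-\nabla\Phi(x)\|^2\le\|x\|^2-2\Phi(x).\tag{5.4}$$

**Step 2.** *Reformulation of the iteration.*

Fix $\theta$. From now on, constants may depend on $\theta$ and $\Lambda$, but not on the orbit. The operator

$$V=(1-\theta)Id+\theta\mathcal T=(Id+(1-\theta)A_1)J_{A_1}$$

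is a linear isomorphism of norm at most one. By (5.2) and (5.4), $0$ is the only fixed point of $W_\theta$, hence the only common fixed point of $\mathcal S$ and $\mathcal T$. As a composition of averaged operators, $W_\theta$ is averaged, so all its orbits converge weakly to $0$ [3, Chapter 5].

To decide strong convergence it suffices to study $x^n=Vy_n$, which satisfies

$$x^{n+1}=M\big(x^n-\nabla\Phi(x^n)\big),\qquad M=VJ_{A_2},\quad\|M\|\le1 .\tag{5.5}$$

By (5.4), $\|x^n\|$ is nonincreasing and $\sum_n\Phi(x^n)\le\frac12\|x^0\|^2$. The identity $J_A=Id-A+A^2J_A$, applied to $A_1$ and $A_2$, gives

$$M=Id-DG_\theta+D^2R\tag{5.6}$$

with $R$ bounded and block diagonal. Put $r^n=D^{3/2}Rx^n-MD^{-1/2}\nabla\Phi(x^n)$. By (5.2) and (5.3),

$$x^{n+1}=x^n-DG_\theta x^n+D^{1/2}r^n,\qquad\|r^n\|^2\le C\Phi(x^n).\tag{5.7}$$

**Step 3.** *Let $\Psi(x)=\Phi(x)+\|D^{1/2}L_\theta p\|^2$. Every orbit of (5.5) satisfies*

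$$\sum_n\Psi(x^n)\le C\|x^0\|^2 .\tag{5.8}$$

We use a mixed term, as in the theory of hypocoercivity [23]. Let $a^n=L_\theta p^n$. Since $\|D^{1/2}q\|^2\le8\Phi(x)$, equation (5.7) gives

$$a^{n+1}=a^n+D^{1/2}\xi^n,\qquad q^{n+1}=q^n-Da^n+D^{1/2}\eta^n,\qquad\|\xi^n\|^2+\|\eta^n\|^2\le C\Phi(x^n).$$

Hence

$$\begin{aligned}\langle a^n,q^n\rangle-\langle a^{n+1},q^{n+1}\rangle&=\|D^{1/2}a^n\|^2-\langle D^{1/2}a^n,\eta^n\rangle-\langle\xi^n,D^{1/2}q^{n+1}\rangle\\&\ge\tfrac12\|D^{1/2}a^n\|^2-C\big(\Phi(x^n)+\Phi(x^{n+1})\big).\end{aligned}$$

As $|\langle a^n,q^n\rangle|\le C\|x^0\|^2$, summation over $n$ proves (5.8).

**Step 4.** *If $\theta\notin\Lambda$, every orbit converges strongly to $0$.*

The linear functional $p^{(2)}-2\theta p^{(1)}+\theta^2p^{(0)}$ on $\mathbb R^3$ takes the value $(t-\theta)^2$ at $v_t$. It is therefore positive on $Q\setminus\{0\}$ and zero at $v_\theta$, so $Q\cap\ker L_\theta=\{0\}$. By homogeneity and compactness, $|p|^2\le C\big(d_Q(p)^2+|L_\theta p|^2\big)$ on $\mathbb R^3$. Thus

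$$\|D^{1/2}x\|^2\le C\Psi(x)\qquad\forall x\in\mathcal H .$$

By (5.8), each block $x_k^n$ tends to $0$ as $n\to\infty$. By (5.7), $\|D^{-1/2}(x^{n+1}-x^n)\|^2\le C\Psi(x^n)$. Consequently

$$\begin{aligned}\|x^N\|^2&\le\sum_{n\ge N}\sum_k\big||x_k^{n+1}|^2-|x_k^n|^2\big|\\&\le\sum_{n\ge N}\|D^{-1/2}(x^{n+1}-x^n)\|\,\|D^{1/2}(x^{n+1}+x^n)\|\le C\sum_{n\ge N}\Psi(x^n),\end{aligned}$$

and the right side tends to $0$ as $N\to\infty$.

**Step 5.** *If $\theta\in\Lambda$, some orbit does not converge strongly.*

Write $v=v_\theta\in Q$, and let $z^n\in\mathcal H$ have blocks $(s_k^nv,0)$. Then $G_\theta z^n=0$. Since $s_k^n\ge0$, we have $8\Phi(z^n)=h(s^n)^2+|v|^2\|Ds^n\|^2$, which is summable by Lemma 5.1(iii).

By (5.6), $M^*z^n=z^n+D^2R^*z^n$. Using (5.2) and (5.3), we get for every orbit

$$\begin{aligned}\langle x^n-x^{n+1},z^n\rangle&=\langle\nabla\Phi(x^n),z^n\rangle-\big\langle D(x^n-\nabla\Phi(x^n)),R^*Dz^n\big\rangle\\&\le C\sqrt{\Phi(x^n)\Phi(z^n)} .\end{aligned}\tag{5.9}$$

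For $x=(p,q)$ put $\bar p=p^{(0)}+\theta p^{(1)}+\theta^2p^{(2)}$, so that $\langle x,z^n\rangle=\langle\bar p,s^n\rangle$. The difference $\bar p-|v|^2p^{(0)}$ is a linear combination of the two components of $L_\theta p$, with coefficients $\theta+\theta^3$ and $\theta^2$. Sublinearity of $h$ and Lemma 5.1(i) therefore give $h(\bar p)\le C\sqrt{\Psi(x)}$. By Lemma 5.1(ii),

$$\langle x^{n+1},z^n-z^{n+1}\rangle\le C\kappa_n\sqrt{\Psi(x^{n+1})} .\tag{5.10}$$

Choose $N$ with $\|s^N\|=1$, and consider the orbit $\{x^n\}_{n\ge N}$ starting at $x^N=z^N$, which has norm $|v|$. Add (5.9) and (5.10) and sum from $N$ to $n-1$. The left side telescopes. By the Cauchy-Schwarz inequality and (5.8),

$$|v|^2-\langle x^n,z^n\rangle\le C\Big(\sum_{l\ge N}\big(\Phi(z^l)+\kappa_l^2\big)\Big)^{1/2}\qquad\forall n\ge N,$$

with $C$ independent of $N$. For large $N$ the right side is at most $|v|^2/2$. Since $\|z^n\|\le|v|$, this orbit satisfies $\|x^n\|\ge|v|/2$ for all $n\ge N$.

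**Step 6.** *General $\Lambda$.*

An $F_\sigma$ subset of $(0,1)$ is a countable union of compact sets $\Lambda_i$. Take the Hilbert direct sum of the corresponding examples. It has the stated form, since the bounds on $A_1$, $A_2$ and $\nabla\Phi$ do not depend on $i$. Weak convergence to $0$ follows as in Step 2.

If $\theta\in\Lambda_i$, the $i$-th summand contains an orbit that does not converge strongly. If $\theta\notin\Lambda$, each component of an orbit tends to $0$ with nonincreasing norm. The whole orbit then tends to $0$ by dominated convergence. ∎

**Corollary 5.1.** *There is an instance of (1.2) in $\ell^2$, with a unique solution, on which the unregularized algorithm (5.1) is strongly convergent if and only if $\theta$ is irrational. There is no instance in a separable space on which it is strongly convergent if and only if $\theta$ is rational.*

*Proof.* The rationals in $(0,1)$ form an $F_\sigma$ set. By Baire's theorem, the irrationals do not. ∎
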